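\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\title{Sharp Step-Size Thresholds for Average-Reward Implicit\\ Temporal Difference Learning without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit updates are meant to make temporal difference (TD) learning insensitive to its step-size. Kim, Cho and Laber proved finite-time bounds for average-reward implicit TD($\lambda$) that need a projection onto a ball containing the solution and a step-size ratio above a problem-dependent level. We remove both requirements. For polynomially decreasing step-sizes, our bound holds for every initial step-size and has no logarithmic factor in its leading term. For constant step-sizes, we show that the worst-case stability threshold has order exactly $\min\{\Delta^{1/2},\Delta^{1/4}\tau^{-1/2}\}$, where $\Delta$ is the curvature of the problem and $\tau$ is the mixing time. Earlier projection-free analyses stop at order $\Delta/\tau$ or below. We also classify all continuous, orthogonally invariant normalizations of the TD step. Each has this same threshold, except for the rule that is implicit in the value of the \emph{successor} state. For that rule we obtain a projection-free bound at every step-size.
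\end{abstract}

\section{Introduction}
TD($\lambda$) with linear features evaluates a policy from a single trajectory, at a cost per step that is linear in the number of features. Its average-reward version \cite{TVR99} estimates the long-run reward together with the relative values of the states. There is no discount factor to damp the recursion, so its stability depends on the chain, the features and the step-size together.

Kim, Cho and Laber \cite{KCL} proposed an implicit version, in which the step-size $\beta_t$ is divided by $1+\beta_t\|z_t\|^2$, where $z_t$ is the eligibility trace. Their error bounds place no upper limit on the step-size, but they need two other pieces of prior knowledge. The iterates must be projected onto a ball that contains the solution, and the ratio $c_\alpha$ of the two step-sizes must be at least of order $1/\Delta$. Since projected iterates are bounded by construction, those results leave open how much stability the implicit update itself provides. This paper answers that question up to constant factors.

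\subsection{Related Literature}
\paragraph{Discounted-Reward Setting.}
Finite-time bounds under Markovian sampling were proved with a projection in \cite{BRS}, and without one for small step-sizes in \cite{SY}. Lee and Orabona \cite{LO} control unprojected TD(0) without knowing the curvature, using square-summable step-sizes scaled by $1/\tau$. Implicit TD is analyzed in \cite{KTL}, and projected implicit Q-learning and SARSA in \cite{KL}. The successor-implicit rule is not new: to our knowledge it is due to Schapire and Warmuth \cite{SW}, who proved worst-case loss bounds for discounted prediction by a pathwise potential argument. Our energy inequality is in the spirit of theirs. It also draws on the Dirichlet-form view of TD in \cite{Oll,LiuO}.

\paragraph{Average-Reward Setting.}
Almost sure convergence goes back to \cite{TVR99}. Zhang, Zhang and Maguluri \cite{ZZM} gave finite-time bounds for standard TD($\lambda$) without projection. They assume $c_\alpha\gtrsim1/\Delta$ and $\beta\tau\lesssim\Delta/c_\alpha^2$, which force $\beta\lesssim\Delta^3/\tau$. Later work treats unbounded noise \cite{HM}, seminorm contractions \cite{Chen} and dependent features \cite{Xie}, again for small step-sizes. Tian, Chen, Paschalidis and Olshevsky \cite{Tian} allow step-sizes of order curvature divided by mixing time, for their own notion of curvature and a method that uses two independent trajectories. Their single-trajectory method is projected. The divergence example of \cite{AZ} concerns differential TD with unstable mean dynamics. In our examples the mean dynamics are stable.

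Three general techniques in our proofs are borrowed. Combining dissipation with excitation is classical in adaptive filtering \cite{Guo}. Reducing error bounds to the stability of random matrix products follows \cite{Dur}. Poisson-equation correctors are standard \cite{BMP,HM}.

\subsection{Contributions}
All of our results concern unprojected iterates and an arbitrary ratio $c_\alpha>0$.
\begin{itemize}
\item For a constant step-size $\beta$, we prove a finite-time bound for the algorithm of \cite{KCL} whenever $\beta\lesssim\min\{\Delta^{1/2},\Delta^{1/4}\tau^{-1/2}\}$ (Theorem~\ref{thm:const}).
\item For $\beta_t=\beta_0/(t+1)^s$, with any $\beta_0>0$ and $s\in(0,1)$, we prove a finite-time bound whose leading term has order $\beta_t\tau/\Delta$ (Theorem~\ref{thm:decr}).
\item We show that the constant step-size range is optimal jointly in $\Delta$ and $\tau$. Just above it, the iterates can diverge exponentially with probability one (Theorem~\ref{thm:lower}).
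\item We show that, among all normalizers, only the successor-implicit ones have a stable range of step-sizes that does not depend on the problem (Corollary~\ref{cor}).
\end{itemize}

\section{Policy Evaluation in the Average-Reward Setting}
\paragraph{Problem Formulation.}
A fixed policy induces a Markov chain $(S_t)_{t\ge0}$ on a finite set, with transition matrix $P$ and rewards $R_t=r(S_t)\in[0,1]$. Each state has a feature vector $\phi(s)\in\R^d$, and $\Phi$ is the matrix with rows $\phi(s)^\top$. We keep the standing assumptions of \cite{KCL}.

\begin{assumption}
The chain is irreducible and aperiodic, $\Phi$ has full column rank, and $\|\phi(s)\|\le1$ for all $s$.
\end{assumption}

Let $\pi$ be the stationary distribution and $\omega=\sum_s\pi(s)r(s)$ the average reward. We write $\E$ for expectation from an arbitrary fixed initial state, and $\E^\pi$ for expectation under the two-sided stationary chain. Relative values are defined only up to an additive constant. Accordingly, let $\OO$ be the orthogonal complement of $\{\theta:\Phi\theta\text{ is a constant vector}\}$, and let $\Pi$ be the orthogonal projection onto $\OO$. We exclude the trivial case $\OO=\{0\}$.

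\paragraph{Average-Reward TD($\lambda$) with Linear Approximation.}
Fix $\lambda\in[0,1)$ and put $H=1/(1-\lambda)$. Define
\[
\phi_t=\phi(S_t),\qquad \psi_t=\phi_{t+1}-\phi_t,\qquad z_t=\lambda z_{t-1}+\phi_t,\qquad z_{-1}=0 .
\]
Then $\psi_t\in\OO$ and $\|z_t\|\le H$. Under $\E^\pi$ the trace is $z_t=\sum_{l\ge0}\lambda^l\phi_{t-l}$. Given estimates $\hw_t$ and $\hth_t$, the TD error is $\delta_t=R_t-\hw_t+\psi_t^\top\hth_t$, and standard TD($\lambda$) adds $\beta_t\delta_tz_t$ to $\hth_t$.

\section{Average-Reward Implicit TD($\lambda$) and Its Normalizers}
A \emph{normalizer} is a continuous function $\chi(z,\phi)\ge0$ on $\{\|z\|\le H,\ \|\phi\|\le1\}$ that depends only on $\|z\|$, $\|\phi\|$ and $z^\top\phi$, by the same formula in every dimension. Starting from arbitrary deterministic $\hw_0$ and $\hth_0$, we study
\begin{equation}\label{eq:alg}
\begin{aligned}
\hw_{t+1}&=\hw_t+a_t(R_t-\hw_t), &\qquad a_t&=\frac{c_\alpha\beta_t}{1+c_\alpha\beta_t},\\
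\hth_{t+1}&=\hth_t+\eta_t\delta_tz_t, & \eta_t&=\frac{\beta_t}{1+\beta_t\chi(z_t,\phi_{t+1})}.
\end{aligned}
\end{equation}
The choice $\chi=\|z\|^2$ is exactly the algorithm of \cite{KCL} without its projection. The choice $\chi=0$ gives the weight update of standard TD($\lambda$). A third choice, which also costs $O(d)$ per step, evaluates the successor state at the new weights.

\begin{lemma}\label{lem:succ}
Let $K\ge H$ and $b_t=\beta_t/(1+K\beta_t)$. The successor-implicit equation
\[
\hth_{t+1}=\hth_t+b_t\bigl(R_t-\hw_t+\phi_{t+1}^\top\hth_{t+1}-\phi_t^\top\hth_t\bigr)z_t
\]
has a unique solution, given by \eqref{eq:alg} with $\chi(z,\phi)=K-z^\top\phi$.
\end{lemma}

Stability turns out to be governed by the \emph{defect}
\[
k(z,\phi)=\chi(z,\phi)+z^\top\phi .
\]
The defect is constant exactly for the rules of Lemma~\ref{lem:succ}. It is not constant for $\chi=\|z\|^2$ or for $\chi=0$.

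\section{Theoretical Analysis}
Let $M=\operatorname{diag}(\pi)$ and $P^{(\lambda)}=(1-\lambda)\sum_{l\ge0}\lambda^lP^{l+1}$. The curvature used in \cite{ZZM,KCL} is
\[
\Delta=\min_{x\in\OO,\ \|x\|=1}q(x),\qquad q(x)=x^\top\Phi^\top M(I-P^{(\lambda)})\Phi x .
\]

\begin{lemma}[cf.\ Lemmas 1 and 2 of \cite{ZZM}]\label{lem:delta}
We have $0<\Delta\le2$, and there is a unique $\theta^*\in\OO$ with $\E^\pi[z_t(R_t-\omega+\psi_t^\top\theta^*)]=0$.
\end{lemma}

\begin{definition}[Mixing Time]
$\tau$ is the least integer $t\ge1$ with $\max_s d_{\rm TV}(P^t(s,\cdot),\pi)\le1/4$.
\end{definition}
We use the standard consequence \cite[Section 4.5]{LP}
\begin{equation}\label{eq:mix}
\max_s d_{\rm TV}(P^t(s,\cdot),\pi)\le2^{1-t/\tau},\qquad t\ge0 .
\end{equation}

\paragraph{Non-asymptotic Analysis without Projection.}
We bound the same loss as \cite{KCL}, namely
$\cL_t=(\hw_t-\omega)^2+\|\Pi(\hth_t-\theta^*)\|^2$. Put
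\[
\sigma=1+\|\theta^*\|,\qquad \bar b=\frac{1}{25H^2},\qquad
\kappa(b)=\frac{b\Delta}{(1+b\tau)^2},\qquad
\cE(b)=\frac{b\tau(1+b\tau)^2}{\Delta}.
\]
The letters $c,C$ denote positive constants that depend only on $\lambda$, $\chi$ and $c_\alpha$, and may change from line to line. They never depend on the chain, the rewards, the features, the dimension or the step-sizes.

\begin{theorem}\label{thm:const}
For every normalizer there is $c_0>0$, depending only on $\lambda$ and $\chi$, with the following property. Let $\beta_t=\beta$, let $c_\alpha>0$, and suppose that either
\begin{enumerate}
\item[(i)] $\beta(1+\beta\tau)\le c_0\sqrt\Delta$, in which case set $b=\beta$; or
\item[(ii)] $k\equiv K$ and $b:=\beta/(1+K\beta)\le\bar b$. When $K\ge25H^2$, this holds for every $\beta>0$.
\end{enumerate}
Then the iterates \eqref{eq:alg} satisfy
\[
\E\cL_t\le Ce^{-c\kappa(b)t}\cL_0+C\sigma^2\{\cE(b)+\cE(b)^2\},\qquad t\ge0 .
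\]
\end{theorem}

\begin{theorem}\label{thm:decr}
Let $\beta_t=\beta_0/(t+1)^s$ with any $\beta_0>0$ and $s\in(0,1)$, and let $c_\alpha>0$. Consider either
\begin{enumerate}
\item[(i)] an arbitrary normalizer, with $b_t=\beta_t$ and $\iota=1$; or
\item[(ii)] a normalizer with $k\equiv K\ge25H^2$, with $b_t=\beta_t/(1+K\beta_t)$ and $\iota=0$.
\end{enumerate}
Then for all $t\ge0$,
\begin{align*}
\E\cL_t\le{}& C\exp\Bigl\{C\iota\sum_{j<t}\log(1+\beta_j^3)-c\kappa(b_t)t\Bigr\}\Bigl(1+\sum_{j<t}b_j\Bigr)^2(\cL_0+\sigma^2)\\
&+C\sigma^2\{\cE(b_t)+\cE(b_t)^2\}.
\end{align*}
In particular, $\limsup_{t\to\infty}t^s\,\E\cL_t\le C\sigma^2\beta_0\tau/\Delta$.
\end{theorem}

\paragraph{Optimality of the Step-Size Range.}
Unless the defect is constant, condition (i) of Theorem~\ref{thm:const} can be improved only in the value of $c_0$.

\begin{theorem}\label{thm:lower}
Suppose that $k$ is not constant. There are positive constants $\Delta_0,\tau_0,\beta_{\max},C_0,c_1$, depending only on $\lambda$ and $\chi$, such that the following holds. Let
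\[
0<\bar\Delta\le\Delta_0,\qquad \bar\tau\ge\tau_0,\qquad 0<\beta\le\beta_{\max},\qquad \beta(1+\beta\bar\tau)\ge C_0\sqrt{\bar\Delta}.
\]
Then there are a chain and features with $\OO=\R^2$, $\Delta\ge\bar\Delta$ and $\tau\le\bar\tau$ on which \eqref{eq:alg} with $\beta_t=\beta$ satisfies
\[
\liminf_{t\to\infty}\frac1t\log\cL_t\ge c_1\beta^3\qquad\text{almost surely}.
\]
This holds for every reward function, every $c_\alpha$, $\hw_0$ and $S_0$, and Lebesgue-almost every $\hth_0$.
\end{theorem}

Call a constant step-size \emph{stable} for $(\bar\Delta,\bar\tau)$ if $\sup_t\E\cL_t<\infty$ for all initial values and all problems with $\Delta\ge\bar\Delta$ and $\tau\le\bar\tau$. Let $\beta^*(\bar\Delta,\bar\tau)$ be the supremum of the $\beta'$ such that every $\beta\le\beta'$ is stable.

\begin{corollary}\label{cor}
Fix $\lambda\in[0,1)$ and a normalizer.
\begin{enumerate}
\item If $k$ is not constant, then for all sufficiently small $\bar\Delta$ and all $\bar\tau\ge\tau_0$,
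\[
\beta^*(\bar\Delta,\bar\tau)\asymp\min\bigl\{\bar\Delta^{1/2},\ \bar\Delta^{1/4}\bar\tau^{-1/2}\bigr\},
\]
with implied constants depending only on $\lambda$ and $\chi$.
\item If $k\equiv K$, then $\beta^*(\bar\Delta,\bar\tau)\ge\bar b$ for all $\bar\Delta$ and $\bar\tau$. If also $K\ge25H^2$, then $\beta^*=\infty$.
\item If $\chi=\|z\|^2$ or $\chi=0$, then for every $\beta>0$ there is a problem on which $\cL_t$ grows exponentially, almost surely, for almost every $\hth_0$.
\end{enumerate}
\end{corollary}

\begin{remark}
These results compare with earlier work as follows.
\begin{itemize}
\item Theorem~\ref{thm:decr} covers every decreasing schedule of \cite{KCL}, with no projection and no condition on $c_\alpha$. The leading term there involves the mixing time at accuracy $\beta_t$, which in general grows like $\log t$. Here $\tau$ is fixed. For $s>1/3$, the positive part of our exponent is bounded uniformly in $t$ and in the problem.
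\item The threshold in Corollary~\ref{cor} is at least of order $\sqrt{\Delta/\tau}$, compared with the range $\Delta^3/\tau$ of \cite{ZZM}. It does not depend on the mixing time until $\tau$ exceeds $\Delta^{-1/2}$.
\item By part 3, there is no step-size at which the projection can be deleted from the constant step-size theorem of \cite{KCL} for all problems. Theorem~\ref{thm:const}(ii) restores a bound for all step-sizes by changing the normalizer.
\item In case (ii) the effective step-size is capped at $1/K$. A cap alone does not give stability, since $\chi\equiv K$ has a non-constant defect for every $K$.
\item When $b\gtrsim\Delta/\tau$, the term $\cE(b)$ is not small. In that range Theorem~\ref{thm:const} gives stability with a polynomial bound, rather than accuracy.
\end{itemize}
\end{remark}

The threshold comes from comparing two rates. Along every trajectory, a modified squared norm of the noise-free error grows by a factor of at most $1+O(\beta^3)$ per step, and it does not grow when $k$ is constant (Lemma~\ref{lem:energy}). On average it is dissipated at rate $\kappa(\beta)$, even when $\beta\tau$ is large and the iterates move faster than the chain mixes (Lemmas~\ref{lem:excite} and~\ref{lem:contract}). The two rates balance when $\beta(1+\beta\tau)\asymp\sqrt\Delta$. For the lower bound we build a short sequence of features that achieves growth of order $\beta^3$, and then rotate it slowly. The iterates follow the rotation and keep growing, while the rotation increases $\Delta$.

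\section{Conclusion}
With decreasing step-sizes, average-reward implicit TD($\lambda$) needs neither a projection nor a large step-size ratio. With a constant step-size, the same is true up to the sharp threshold $\min\{\Delta^{1/2},\Delta^{1/4}\tau^{-1/2}\}$. This threshold is shared by the standard update and by every normalizer except the successor-implicit ones. We have not tracked the dependence of the constants on $\lambda$ and $c_\alpha$, and we do not claim that the error term $\cE+\cE^2$ or the transient in Theorem~\ref{thm:decr} is optimal.

\appendix
\section{List of notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\Ltwo{X}=(\E\|X\|^2)^{1/2}$.
\item $\F_t$ is generated by $S_0,\dots,S_t$, and $\E_t=\E[\,\cdot\mid\F_t]$.
\item $\Sigma=\E^\pi[\psi_t\psi_t^\top]$ and $\bar z=\E^\pi z_t$.
\item In case (i) of either upper bound, $K=0$ and $\iota=1$. In case (ii), $k\equiv K$ and $\iota=0$. In both cases $b_t=\beta_t/(1+K\beta_t)$ is non-increasing and $|k-K|\le C\iota$.
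\item $x_t=\hth_t-\theta^*$, $u_t=\hw_t-\omega$ and $\varepsilon_t=R_t-\omega+\psi_t^\top\theta^*$. Thus $|\varepsilon_t|\le2\sigma$ and
\begin{equation}\label{eq:err}
x_{t+1}=x_t+\eta_tz_t(\psi_t^\top x_t+\varepsilon_t-u_t),\qquad u_{t+1}=u_t+a_t(R_t-\omega-u_t).
\end{equation}
\item $\Gamma_{m,t}=(I+\eta_{t-1}z_{t-1}\psi_{t-1}^\top)\cdots(I+\eta_mz_m\psi_m^\top)$, with $\Gamma_{m,m}=I$. This matrix fixes $\OO^\perp$ pointwise, so $\Pi\Gamma_{m,t}=\Pi\Gamma_{m,t}\Pi$.
\item An integer interval $[m,m+n]$ is a \emph{$b$-window} if $b\le b_t\le\min\{2b,\bar b\}$ on it. It is \emph{short} if also $\iota b^3n\le1$.
\end{itemize}
We always have $\eta_t\le\frac{25}{24}b_t$. Indeed $\eta_t\le b_t$ in case (i), and $\eta_t=b_t/(1-b_tz_t^\top\phi_{t+1})$ with $b_t\le\bar b$ in case (ii). Since $c_\alpha/a_t=c_\alpha+1/\beta_t$ and $1/b_t=K+1/\beta_t$, we also have
\begin{equation}\label{eq:ab}
cb_t\le a_t\le Cb_t\quad\text{and}\quad|b_t-a_t/c_\alpha|\le Cb_t^2\qquad\text{whenever }b_t\le\bar b .
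\end{equation}

\section{Theoretical results}
\begin{proof}[Proof of Lemma~\ref{lem:succ}]
Any solution has the form $\hth_t+pz_t$ with $p=b_t(\delta_t+pz_t^\top\phi_{t+1})$, and conversely. Since $b_tH<1$, this equation has the unique solution $p=b_t\delta_t/(1-b_tz_t^\top\phi_{t+1})=\eta_t\delta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Fix $x$, and let $y_-,y,y_+$ be its inner products with $z_{t-1},z_t,z_{t+1}$. Then $w:=\psi_t^\top x=(y_+-y)-\lambda(y-y_-)$. Expanding the squares gives
\begin{equation}\label{eq:identity}
2yw-(y_+^2-y^2)+\lambda(y^2-y_-^2)=-(y_+-y)^2-\lambda(y-y_-)^2 .
\end{equation}
Also $\E^\pi[z_t\psi_t^\top]=\sum_{l\ge0}\lambda^l\Phi^\top M(P^{l+1}-P^l)\Phi=-\Phi^\top M(I-P^{(\lambda)})\Phi$. Taking stationary expectations in \eqref{eq:identity} therefore yields
\begin{equation}\label{eq:q}
q(x)=\frac{1+\lambda}2\,\E^\pi\{(z_{t+1}-z_t)^\top x\}^2 .
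\end{equation}
If $q(x)=0$, then $\psi_t^\top x=0$ almost surely, so $\Phi x$ is constant by irreducibility. Hence $\Delta>0$. The bound $\Delta\le2$ follows from $\|\phi(s)\|\le1$.

For $x\in\OO^\perp$, the variable $x^\top z_t$ is constant in stationarity. So $\E^\pi[z_t(R_t-\omega)]$ and the range of $\E^\pi[z_t\psi_t^\top]$ lie in $\OO$. That matrix is negative definite on $\OO$, which gives existence and uniqueness of $\theta^*$.
\end{proof}

In stationarity $z_{t+1}-z_t=\sum_{l\ge0}\lambda^l\psi_{t-l}\in\OO$. By \eqref{eq:q} and Minkowski's inequality,
\begin{equation}\label{eq:Sigma}
\Delta\|\Pi x\|^2\le q(x)\le H^2x^\top\Sigma x\qquad\text{for all }x\in\R^d .
\end{equation}

\subsection{Proof of Main Theorems}
Both upper bounds follow from one estimate on windows. Let $C_1\ge1$ be the constant of Lemma~\ref{lem:contract}, which does not depend on $c_\alpha$. Choose $c_0>0$ with $5C_1c_0^2\le1$ and $2\sqrt2c_0\le\bar b$. Call $b$ \emph{admissible} if $\iota=0$ or $b(1+b\tau)\le c_0\sqrt\Delta$. Put $n_b=\lceil4C_1/\kappa(b)\rceil$. Since $\kappa(b)\le1/2$, we have $n_b\le5C_1/\kappa(b)$. Hence $\iota b^3n_b\le1$ for admissible $b$.

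Let $b$ be admissible, and let $[m,m+n]$ be a $b$-window with $n\le n_b$. It is short, so by Lemma~\ref{lem:energy} all products $\Gamma$ within it have norm at most $C$. Write
\[
u_t=u_m\prod_{j=m}^{t-1}(1-a_j)+\tilde u_t ,
\]
where $\tilde u$ solves the second recursion in \eqref{eq:err} from $\tilde u_m=0$. Let $y^\varepsilon$ and $y^{\tilde u}$ be the responses to the inputs $\varepsilon$ and $\tilde u$ defined in Lemma~\ref{lem:forced}. By linearity,
\[
x_{m+n}=\Gamma_{m,m+n}x_m-u_m\sum_{t=m}^{m+n-1}\Gamma_{t+1,m+n}\eta_tz_t\prod_{j=m}^{t-1}(1-a_j)+y^\varepsilon_{m+n}-y^{\tilde u}_{m+n}.
\]
The second term has norm at most $C_2|u_m|$ for a constant $C_2>0$, because $\eta_t\le Ca_t$ and $\sum_ta_t\prod_{j=m}^{t-1}(1-a_j)\le1$. Let $F^2=\sigma^2\{\cE(b)+\cE(b)^2\}$. Since $b\tau+nb^2\tau\le C\cE(b)$, Lemma~\ref{lem:forced} bounds the last two terms and $\tilde u_{m+n}$ by $CF$ in $L^2$.

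Suppose that $n=n_b$. Then $bn\ge2$, so \eqref{eq:ab} gives $\prod_{j=m}^{m+n-1}(1-a_j)\le\varrho$ for a constant $\varrho\in(0,1)$. With Lemma~\ref{lem:contract} we obtain
\[
\Ltwo{\Pi x_{m+n}}\le\tfrac12\Ltwo{\Pi x_m}+C_2\Ltwo{u_m}+CF,\qquad \Ltwo{u_{m+n}}\le\varrho\Ltwo{u_m}+CF .
\]
Thus $W_t=\Ltwo{\Pi x_t}+\frac{2C_2}{1-\varrho}\Ltwo{u_t}$ satisfies $W_{m+n}\le\frac{1+\varrho}2W_m+CF$. If $n<n_b$, the same decomposition gives $W_{m+n}\le CW_m+CF$. Now cut an arbitrary $b$-window $[m,t]$ into pieces of length $n_b$ and one shorter piece. For admissible $b$ this gives
\begin{equation}\label{eq:window}
\E\cL_t\le Ce^{-c\kappa(b)(t-m)}\,\E\cL_m+C\sigma^2\{\cE(b)+\cE(b)^2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
In both cases $b$ is admissible and $[0,t]$ is a $b$-window. Apply \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decr}]
Fix $t$ and put $J=\iota\sum_{j<t}\log(1+\beta_j^3)$. Indices with $b_j>\bar b$ occur only in case (i), and they form an initial segment. For such $j$,
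\[
\|I+\eta_jz_j\psi_j^\top\|\le1+2H\beta_j\le(1+\beta_j^3)^C .
\]
Lemma~\ref{lem:energy} bounds the product of the remaining factors. Hence $\|\Gamma_{i,j}\|\le2e^{CJ}$ for $i\le j\le t$. Moreover $|u_j|\le\max\{|u_0|,1\}$, since $0<a_j<1$. Unrolling \eqref{eq:err} gives, on every trajectory,
\begin{equation}\label{eq:apriori}
\max_{j\le t}\cL_j\le Ce^{CJ}\Bigl(1+\sum_{j<t}b_j\Bigr)^2(\cL_0+\sigma^2).
\end{equation}

Suppose that $b_t$ is admissible, and let $m=\lfloor t/2\rfloor$. Then $b_m/b_t\le\beta_m/\beta_t\le2$. Also $b_m\le\bar b$, by the choice of $c_0$ in case (i) and of $K$ in case (ii). So $[m,t]$ is a $b_t$-window, and the claim follows from \eqref{eq:window} and \eqref{eq:apriori}.

If $b_t$ is not admissible, then $\iota=1$ and $\kappa(b_t)\le\min\{\beta_t^3/c_0^2,1/2\}\le C\log(1+\beta_t^3)$. Thus $\kappa(b_t)t\le CJ$, and \eqref{eq:apriori} implies the claim after enlarging $C$.

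Finally, $J=o(t^{1-s})$, $\kappa(b_t)t\sim\beta_0\Delta t^{1-s}$ and $\cE(b_t)\sim\beta_0\tau t^{-s}/\Delta$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof depend only on $\lambda$ and $\chi$. Take $v,\ell,g_i,\xi_i,w_i,X_i,k_i$ and $\zeta_i^0,\phi_i^0$ from Lemma~\ref{lem:word}. Let $\gamma=\gamma_0\beta$ and $\nu=\nu_0\beta^2$. We will fix $\gamma_0\in(0,1]$, then $\nu_0\in(0,1]$, then $\beta_{\max}\le1/2$. All $O$ and $o$ terms refer to $\beta\to0$ and are uniform in $\gamma_0$, $\nu_0$ and the integer $N$ below. Put
\[
\zeta_i=(v+\gamma\xi_i,\ g_i)^\top,\qquad D_i=\zeta_{i+1}-(1+\lambda)\zeta_i+\lambda\zeta_{i-1}=(\gamma X_i,\ G_i)^\top,\qquad G_i=w_{i+1}-w_i .
\]

\emph{Step 1: the chain.}
Let $1\le N\le1/\nu$ be an integer and $L=2N\ell$. The states are the residues modulo $L$. From $s\ne0$ the chain moves to $s+1$. From $0$ it moves to $1$ with probability $1/L$, and otherwise stays at $0$. The chain is irreducible and aperiodic, and each forward move $s\to s+1$ has stationary probability $1/(2L-1)$. For every $s$ we have $P^L(s,0)\ge(1-1/L)^L\ge1/4$. Since $(3/4)^5<1/4$, it follows that $\tau\le5L=10\ell N$.

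We call the states $j\ell+i$, $0\le i<\ell$, the $j$th \emph{word}, for $0\le j<2N$. Let $\operatorname{Rot}(\vartheta)$ be rotation by $\vartheta$, and define
\[
\vartheta_j=\nu\min\{j,2N-1-j\},\qquad Z(j\ell+i)=\operatorname{Rot}(\vartheta_j)\zeta_i,\qquad \phi(s)=Z(s)-\lambda Z(s-1).
\]
The angles of cyclically consecutive words differ by at most $\nu$, and $\zeta_i=(v,0)^\top$ for $i\in\{-1,0,\ell-1,\ell\}$. So each feature is within $O(\beta)$ of a rotation of some $\phi_i^0$, and has norm at most $1$ for small $\beta$.

Since $Z(L-1)=Z(0)$, the relation $Z(S_{t+1})=\lambda Z(S_t)+\phi_{t+1}$ holds for every move, including $0\to0$. Hence $z_t-Z(S_t)=\lambda^t\{z_0-Z(S_0)\}$, and $z_t=Z(S_t)$ in stationarity.

\emph{Step 2: the curvature.}
Let $x=(\cos\vartheta,\sin\vartheta)^\top$. In \eqref{eq:q}, keep only the forward moves within the first $N$ words. The cross terms vanish by Lemma~\ref{lem:word}(b), so
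\[
q(x)\ge\frac cN\sum_{j=0}^{N-1}\bigl\{\gamma^2\cos^2(\vartheta-j\nu)+\sin^2(\vartheta-j\nu)\bigr\}.
\]
Each summand is at least $\gamma^2$. For $0\le i,j<N$ we also have
\[
\sin^2(\vartheta-i\nu)+\sin^2(\vartheta-j\nu)\ge\tfrac12\sin^2((i-j)\nu)\ge\tfrac18(i-j)^2\nu^2 .
\]
Averaging over $i$ and $j$ gives $q(x)\ge c\{\gamma^2+\nu^2(N^2-1)\}$. Since $q(x)=0$ whenever $\Phi x$ is constant, $\Phi$ has full rank and $\OO=\R^2$. Once $\gamma_0$ and $\nu_0$ are fixed, we have
\begin{equation}\label{eq:Dlower}
\Delta\ge c\beta^2(1+\beta N)^2 .
\end{equation}

\emph{Step 3: the product over one word.}
A move $0\to0$ has $\psi_t=0$ and contributes the identity to $\Gamma$. Consider times so large that $\|z_t-Z(S_t)\|\le\nu$, and use coordinates rotated by $\vartheta_j$. On the forward move out of $j\ell+i$,
\[
z_t=\zeta_i+O(\nu),\qquad\psi_t=D_i+O(\nu),\qquad\phi_{t+1}=\phi_{i+1}^0+O(\beta).
\]
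By invariance and continuity of $\chi$, the gain on this move is
\[
\eta^{(i)}=\beta-\beta^2\chi_i+o(\beta^2),\qquad \chi_i=\chi(\zeta_i^0,\phi_{i+1}^0)=k_i-(1-\lambda)v^2-g_iw_{i+1}.
\]
The product over the $\ell$ forward moves is therefore $T+O(\beta\nu)$, where $T$ is the ordered product of the matrices $I+\eta^{(i)}\zeta_iD_i^\top$. With all indices in $\{0,\dots,\ell-1\}$,
\[
T=I+\sum_i\eta^{(i)}\zeta_iD_i^\top+\sum_{l<i}\eta^{(i)}\eta^{(l)}(D_i^\top\zeta_l)\,\zeta_iD_l^\top+O(\beta^3).
\]
Every term of the full expansion other than $I$ ends in a row $D_l^\top$, so its first column carries an additional factor $\gamma$. We have $D_i^\top\zeta_l=G_ig_l+O(\gamma)$ and
\[
\sum_iX_i=\sum_iG_i=\sum_ig_iX_i=0,\qquad\sum_{i>l}G_i=-w_{l+1}.
\]
Summing \eqref{eq:identity} with $(y_-,y,y_+)=(g_{i-1},g_i,g_{i+1})$ gives
$\sum_ig_iG_i=-\frac{1+\lambda}2\sum_i(g_{i+1}-g_i)^2=:-2A<0$.
It follows that
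\[
T_{12}=O(\beta^2),\qquad T_{21}=O(\beta^3),\qquad T_{22}=1-2A\beta+O(\beta^2),
\]
and
\begin{align*}
T_{11}&=1-\beta^2\gamma v\sum_i(\chi_i+g_iw_{i+1})X_i+O(\beta\gamma^2)+o(\beta^3)\\
&=1+\beta^3\Bigl\{-\gamma_0v\sum_ik_iX_i+O(\gamma_0^2)+o(1)\Bigr\}.
\end{align*}
By Lemma~\ref{lem:word}(c), we can fix $\gamma_0$ and $\Lambda>0$ so that $T_{11}\ge1+3\Lambda\beta^3$ for all small $\beta$.

\emph{Step 4: an invariant cone.}
Passing to the coordinates of the next word is a rotation by at most $\nu$. Let $B$ be the product over a word followed by this rotation. For small $\beta$, and with $C$ independent of $\nu_0$,
\begin{align*}
B_{11}&\ge1+3\Lambda\beta^3-C(\nu_0+\beta)\beta^3, & |B_{12}|&\le C\beta^2,\\
|B_{21}|&\le C(\nu_0+\beta)\beta^2, & |B_{22}|&\le1-A\beta .
\end{align*}
Let $p\in\R^2$ satisfy $p_1>0$ and $|p_2|\le\sqrt{\nu_0}\,\beta p_1$. Then
\begin{align*}
(Bp)_1&\ge\{1+3\Lambda\beta^3-C(\sqrt{\nu_0}+\beta)\beta^3\}p_1,\\
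|(Bp)_2|&\le\{\sqrt{\nu_0}\,\beta-A\sqrt{\nu_0}\,\beta^2+C(\nu_0+\beta)\beta^2\}p_1 .
\end{align*}
Fix $\nu_0$, and then $\beta_{\max}$, so small that these bounds give $(Bp)_1\ge(1+\Lambda\beta^3)p_1$ and $|(Bp)_2|\le\sqrt{\nu_0}\,\beta p_1$. The cone is then invariant. So the product over $n$ consecutive words, started at a sufficiently late time, has norm at least $(1+\Lambda\beta^3)^n$.

\emph{Step 5: divergence.}
We may assume $2H\beta_{\max}\le1/2$, so that each factor of $\Gamma_{0,t}$ has an inverse of norm at most $2$. The initial segment of the trajectory and a final incomplete word thus cost only a factor that does not depend on $t$. By the ergodic theorem, the fraction of forward moves tends to $L/(2L-1)>1/2$. Hence, almost surely,
\[
\liminf_{t\to\infty}t^{-1}\log\|\Gamma_{0,t}\|\ge c\beta^3 .
\]
Fix such a trajectory. The vector $x_t-\Gamma_{0,t}\hth_0$ does not depend on $\hth_0$. So the set of $\hth_0$ with $\|x_t\|\le t^{-2}\|\Gamma_{0,t}\|$ lies in a strip of width $2t^{-2}$. By the Borel--Cantelli lemma for Lebesgue measure on each disc, almost every $\hth_0$ lies in only finitely many of these strips. Fubini's theorem gives the stated divergence.

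\emph{Step 6: the choice of $N$.}
Let $\tau_0=10\ell$ and $N=\min\{\lfloor\bar\tau/\tau_0\rfloor,\lfloor1/\nu\rfloor\}$, so that $\tau\le\bar\tau$. If the first term is the minimum, \eqref{eq:Dlower} gives $\Delta\ge c\beta^2(1+\beta\bar\tau)^2\ge\bar\Delta$ for $C_0$ large. Otherwise $N\ge1/(2\beta^2)$, and \eqref{eq:Dlower} gives $\Delta\ge c\ge\bar\Delta$ for $\Delta_0$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mu=\min\{\bar\Delta^{1/2},\bar\Delta^{1/4}\bar\tau^{-1/2}\}$. Then $\sqrt{\bar\Delta}\le\mu(1+\mu\bar\tau)\le2\sqrt{\bar\Delta}$. Theorem~\ref{thm:const}(i) applies to all $\beta\le c_0\mu/2$. For small $\bar\Delta$, Theorem~\ref{thm:lower} applies to $\beta=\max\{C_0,1\}\mu$, and then $\E\cL_t\to\infty$ by Fatou's lemma. This proves part 1. Part 2 is Theorem~\ref{thm:const}(ii).

For part 3, take a problem from Theorem~\ref{thm:lower} for the step-size $\beta'=\min\{\beta,\beta_{\max}\}$, and multiply its features by $\sqrt{\beta'/\beta}$. For these two normalizers, the matrices $I+\eta_tz_t\psi_t^\top$ of the new problem at step-size $\beta$ equal those of the old problem at step-size $\beta'$. Step 5 applies unchanged.
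\end{proof}

\section{Supporting lemmas}
The first lemma holds on every trajectory and is the only place where the defect enters the upper bounds. The constants in Lemmas~\ref{lem:energy}--\ref{lem:contract} do not depend on $c_\alpha$.

\begin{lemma}\label{lem:energy}
Define $V_t^b(x)=\|x\|^2-b(z_t^\top x)^2+\lambda b(z_{t-1}^\top x)^2$ and $U_t=e^{2H^2b_t}V_t^{b_t}$. Suppose that $b_t\le\bar b$. Then $\frac12\|x\|^2\le U_t(x)\le2\|x\|^2$. For all $x\in\R^d$ and $f\in\R$, the vector $x'=x+\eta_tz_t(\psi_t^\top x+f)$ satisfies
\begin{equation}\label{eq:energy}
U_{t+1}(x')\le U_t(x)-\frac{b_t}4(\psi_t^\top x)^2+C\iota b_t^3\|x\|^2+2b_tfz_t^\top x+Cb_t^2(|f|\,\|x\|+f^2).
\end{equation}
Consequently, $\|\Gamma_{m,t}\|\le2\exp(C\iota\sum_{j=m}^{t-1}b_j^3)$ whenever $b_m\le\bar b$.
\end{lemma}
\begin{proof}
For $b\le\bar b$ we have $|V_t^b(x)-\|x\|^2|\le\|x\|^2/25$, which gives the first claim. Write $b=b_t$ and $\eta=\eta_t$, and take $y_-,y,y_+,w$ as in \eqref{eq:identity}. Put $\delta=w+f$ and $D=(y_+-y)^2+\lambda(y-y_-)^2$, so that $w^2\le2D$. By \eqref{eq:identity},
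\[
V_{t+1}^b(x)-V_t^b(x)=-bD-2byw .
\]
The symmetric bilinear form of $V_{t+1}^b$, evaluated at $(z_t,x)$, equals
\[
y-b(z_{t+1}^\top z_t)y_++\lambda b\|z_t\|^2y=(1-bz_t^\top\phi_{t+1})y-b(z_{t+1}^\top z_t)(y_+-y).
\]
Let $\tilde k=k(z_t,\phi_{t+1})-K$. Then $1/\eta=1/b+\tilde k-z_t^\top\phi_{t+1}$, so $\eta(1-bz_t^\top\phi_{t+1})=b-\eta b\tilde k$. Expanding $V_{t+1}^b(x+\eta\delta z_t)$ gives the exact identity
\[
V_{t+1}^b(x')-V_t^b(x)=-bD+2bfy-2\eta b\tilde ky\delta-2\eta b(z_{t+1}^\top z_t)(y_+-y)\delta+\eta^2\delta^2V_{t+1}^b(z_t).
\]
Use $\eta\le\frac{25}{24}b$, $2|(y_+-y)\delta|\le D+\delta^2$ and $\delta^2\le4D+2f^2$. The last two terms then sum to at most
\[
b^2H^2(1.1D+2.2\delta^2)\le b^2H^2(10D+5f^2)\le\tfrac25bD+5b^2H^2f^2 .
\]
Since $|\tilde k|\le C\iota$, Young's inequality gives
\[
|2\eta b\tilde ky\delta|\le\tfrac1{20}bw^2+C\iota b^3\|x\|^2+Cb^2|f|\,\|x\| .
\]
As $\frac35D\ge\frac3{10}w^2$, this proves \eqref{eq:energy} with $V^b_{t+1}$ and $V_t^b$ in place of $U_{t+1}$ and $U_t$.

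Now multiply by $e^{2H^2b}$, which lies in $[1,1+Cb]$. The change in the term $2bfy$ is at most $Cb^2|f|\,\|x\|$. The function $b\mapsto e^{2H^2b}V_{t+1}^b(x')$ is non-decreasing on $[0,\bar b]$, because $2H^2V_{t+1}^b(x')\ge(z_{t+1}^\top x')^2$. Since $b_{t+1}\le b_t$, we obtain \eqref{eq:energy}. Iterating it with $f=0$ gives the last claim.
\end{proof}

The next lemma says that an adapted sequence can keep its TD errors below their stationary size only by moving. It needs no relation between the step-size and $\tau$.

\begin{lemma}\label{lem:excite}
Let $p_m,\dots,p_{m'}$ be bounded random vectors, with $p_t$ measurable with respect to $\F_t$. Then
\[
\sum_{t=m}^{m'}\E[p_t^\top\Sigma p_t]\le3\sum_{t=m}^{m'}\E(\psi_t^\top p_t)^2+C\tau\,\E\|p_m\|^2+C\tau^2\sum_{t=m+1}^{m'}\E\|p_t-p_{t-1}\|^2 .
\]
\end{lemma}
\begin{proof}
Put $p_{m-1}=0$, $e_j=p_j-p_{j-1}$, $\varrho=2^{-1/(4\tau)}$ and $I_t=\sum_{j=m}^t\varrho^{t-j}\Ltwo{e_j}$. Fix $t$ and let $Q=\Sigma-\psi_t\psi_t^\top$. Define a seminorm on random vectors by
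\[
\mathcal N(p)^2=\E(\psi_t^\top p)^2+\E[p^\top\Sigma p].
\]
It satisfies $\mathcal N(p)\le3\Ltwo p$.

For $j\le t$, let $\mu_j$ be the conditional law of $\psi_t$ given $\F_j$, and let $\mu$ be its stationary law. By \eqref{eq:mix}, the measure $|\mu-\mu_j|$ has mass at most $4\varrho^{4(t-j)}$. It is also dominated by $\mu+\mu_j$. For $\F_j$-measurable $p$, the Cauchy--Schwarz inequality and $\|\psi\|\le2$ give
\begin{align*}
|\E_j[e_j^\top Qp]|&\le2\|e_j\|\int|\psi^\top p|\,d|\mu-\mu_j|(\psi)\\
&\le4\varrho^{2(t-j)}\|e_j\|\Bigl\{\int(\psi^\top p)^2\,d(\mu+\mu_j)(\psi)\Bigr\}^{1/2}.
\end{align*}
Hence $|\E[e_j^\top Qp]|\le4\varrho^{2(t-j)}\Ltwo{e_j}\,\mathcal N(p)$. We apply this to each term of the telescoping sum
$p_t^\top Qp_t=\sum_{j=m}^te_j^\top Q(p_j+p_{j-1})$, using
\[
\mathcal N(p_j+p_{j-1})\le2\mathcal N(p_t)+6\sum_{i=j}^t\Ltwo{e_i}.
\]
Since $\varrho^{2(t-j)}\le\varrho^{t-j}\varrho^{t-i}$ for $i\ge j$, the result is
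\[
\E[p_t^\top Qp_t]\le8I_t\,\mathcal N(p_t)+24I_t^2\le\tfrac12\mathcal N(p_t)^2+56I_t^2 .
\]
Rearranging gives $\E[p_t^\top\Sigma p_t]\le3\E(\psi_t^\top p_t)^2+112I_t^2$. Finally, $\sum_{l\ge0}\varrho^l\le C\tau$. Separating the term $j=m$ in $I_t$ and applying Young's convolution inequality to the rest gives
\[
\sum_tI_t^2\le C\tau\Ltwo{e_m}^2+C\tau^2\sum_{j>m}\Ltwo{e_j}^2 .\qedhere
\]
\end{proof}

Together, these two lemmas give a contraction.

\begin{lemma}\label{lem:contract}
There is $C_1\ge1$ such that, for every short $b$-window $[m,m+n]$ with $n\ge1$ and every $\F_m$-measurable vector $x$,
\[
\E\|\Pi\Gamma_{m,m+n}x\|^2\le\frac{C_1}{n\kappa(b)}\,\E\|\Pi x\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $x=\Pi x$. Let $p_t=\Gamma_{m,t}x$, and let all sums run over $m\le t<m+n$. Lemma~\ref{lem:energy} gives $\|p_t\|\le C\|x\|$ and
\[
\|\Pi p_{m+n}\|=\|\Pi\Gamma_{t,m+n}\Pi p_t\|\le C\|\Pi p_t\| .
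\]
Summing \eqref{eq:energy} with $f=0$ gives $b\sum_t(\psi_t^\top p_t)^2\le C\|x\|^2$. Also $\|p_{t+1}-p_t\|\le Cb|\psi_t^\top p_t|$. By \eqref{eq:Sigma} and Lemma~\ref{lem:excite},
\[
n\Delta\,\E\|\Pi p_{m+n}\|^2\le C\sum_t\E[p_t^\top\Sigma p_t]\le C\Bigl(\frac1b+\tau+b\tau^2\Bigr)\E\|x\|^2\le\frac{C(1+b\tau)^2}b\,\E\|x\|^2 .\qedhere
\]
\end{proof}

The following two lemmas control the noise.

\begin{lemma}\label{lem:sums}
For all $t\ge0$,
\[
\sum_{j\ge t}\|\E_t[z_j\varepsilon_j]\|\le C\sigma\tau,\qquad\sum_{j\ge t}\|\E_tz_j-\bar z\|\le C\tau,\qquad\sum_{j\ge t}|\E_tR_j-\omega|\le C\tau .
\]
\end{lemma}
\begin{proof}
Set $\phi_i=0$ for $i<0$ along the actual trajectory, and let $\mu_l=\E^\pi[\phi_0\varepsilon_l]$. By the definition of $\theta^*$, we have $\sum_{l\ge0}\lambda^l\mu_l=0$. Hence
\[
\E_t[z_j\varepsilon_j]=\sum_{l\ge0}\lambda^l\{\E_t[\phi_{j-l}\varepsilon_j]-\mu_l\}.
\]
If $j-l\ge t$, condition on $S_{j-l}$ and apply \eqref{eq:mix}. The expression in braces then has norm at most $C\sigma2^{-(j-l-t)/\tau}$. For the other $l$ values of $j\ge t$, it has norm at most $4\sigma$. The first sum is thus at most $C\sigma\sum_l\lambda^l(\tau+l)\le C\sigma\tau$. The second bound follows in the same way with $\varepsilon_j$ replaced by $1$. The third is immediate from \eqref{eq:mix}.
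\end{proof}

\begin{lemma}\label{lem:forced}
Let $[m,m+n]$ be a short $b$-window, and put $Q=b\tau+nb^2\tau$. Define $\tilde u_m=0$ and $\tilde u_{t+1}=\tilde u_t+a_t(R_t-\omega-\tilde u_t)$. For $f\in\{\varepsilon,\tilde u\}$, define
\[
y^f_m=0,\qquad y^f_{t+1}=y^f_t+\eta_tz_t(\psi_t^\top y^f_t+f_t).
\]
Then $\E\tilde u_t^2\le Cb\tau$ and $\E\|y_t^f\|^2\le C\sigma^2(Q+Q^2)$ throughout the window.
\end{lemma}
\begin{proof}
We have $\tilde u_t=\sum_{j=m}^{t-1}\alpha_j(R_j-\omega)$ with deterministic weights satisfying $0\le\alpha_j\le Cb$ and $\sum_j\alpha_j\le1$. So $|\tilde u_t|\le1$, and Lemma~\ref{lem:sums} gives
\[
\E\tilde u_t^2\le2\sum_i\alpha_i\,\E\sum_{j\ge i}\alpha_j|\E_iR_j-\omega|\le Cb\tau .
\]

\emph{A general estimate.}
Write $y_t=y_t^f$, which is $\F_t$-measurable. For an adapted sequence of vectors $h_t$, put $\rho_t=\E_t[b_tf_tz_t+h_{t+1}-h_t]$. Suppose that the $L^2$ norms of $f_t,h_t,\rho_t$ on the window are at most $\bar f,\bar h,\bar\rho$. We claim that $Y=\max_{m\le t\le m+n}\Ltwo{y_t}$ satisfies
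\begin{equation}\label{eq:Y}
Y^2\le C\bigl\{\bar h^2+nb(\bar h^2+\bar h\bar f+b\bar f^2)+n^2(\bar\rho+b^2\bar f)^2\bigr\}.
\end{equation}
Fix $m'$ in the window, and let sums run over $m\le t<m'$. We have $\|y_{t+1}-y_t\|\le Cb(|\psi_t^\top y_t|+|f_t|)$. Summation by parts and Young's inequality give
\begin{align*}
\sum_t\E[b_tf_tz_t^\top y_t]&=\sum_t\E[y_t^\top\rho_t]+\sum_t\E[(y_{t+1}-y_t)^\top h_{t+1}]-\E[y_{m'}^\top h_{m'}]\\
&\le Y(n\bar\rho+\bar h)+\frac b8\sum_t\E(\psi_t^\top y_t)^2+Cnb(\bar h^2+\bar h\bar f).
\end{align*}
Insert this in the sum of \eqref{eq:energy}. The negative terms there absorb the terms $(\psi_t^\top y_t)^2$, leaving
\[
\E\|y_{m'}\|^2\le C\iota b^3\sum_t\E\|y_t\|^2+Cnb(\bar h^2+\bar h\bar f+b\bar f^2)+CY(\bar h+n\bar\rho+nb^2\bar f).
\]
Since $\iota b^3n\le1$, the discrete Gronwall inequality removes the first term at the cost of a constant factor. Maximizing over $m'$ and solving the quadratic inequality for $Y$ gives \eqref{eq:Y}.

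\emph{The input $f=\varepsilon$.}
Take $h_t=\sum_{j\ge t}b_j\E_t[z_j\varepsilon_j]$. Then $\rho_t=0$. By Lemma~\ref{lem:sums} we may take $\bar f=2\sigma$ and $\bar h=C\sigma b\tau$. Now \eqref{eq:Y} gives $Y^2\le C\sigma^2(Q+Q^2)$.

\emph{The input $f=\tilde u$.}
Put
\[
h_t'=\sum_{j\ge t}b_j(\E_tz_j-\bar z),\qquad h_t''=\sum_{j\ge t}a_j(\E_tR_j-\omega),\qquad h_t=\tilde u_th_t'+\frac{\tilde u_t+h_t''}{c_\alpha}\,\bar z .
\]
By Lemma~\ref{lem:sums} and \eqref{eq:ab}, both $\|h_t'\|$ and $|h_t''|$ are at most $Cb\tau$. The variable $\tilde u_{t+1}$ is $\F_t$-measurable, and
\[
\E_th_{t+1}'=h_t'-b_t(z_t-\bar z),\qquad\E_t[\tilde u_{t+1}+h_{t+1}'']=\tilde u_t+h_t''-a_t\tilde u_t .
\]
Therefore
\[
\rho_t=(\tilde u_{t+1}-\tilde u_t)\,\E_th_{t+1}'+(b_t-a_t/c_\alpha)\tilde u_t\bar z .
\]
By \eqref{eq:ab} we may take $\bar\rho=Cb^2\tau$, $\bar f=\min\{1,C\sqrt{b\tau}\}$ and $\bar h=C(\sqrt{b\tau}+b\tau)$. Then \eqref{eq:Y} gives
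\[
Y^2\le C\{(1+nb)(b\tau+b^2\tau^2)+n^2b^4\tau^2\}\le C(Q+Q^2).\qedhere
\]
\end{proof}

The last lemma turns a non-constant defect into the word used in the lower bound.

\begin{lemma}\label{lem:word}
Suppose that $k$ is not constant. There are $v\in(0,H)$, an integer $\ell$, and nonzero real sequences $(g_i)_{i\in\mathbb Z}$ and $(\xi_i)_{i\in\mathbb Z}$ supported in $\{2,\dots,\ell-3\}$ with the following properties. Put
\begin{gather*}
w_i=g_i-\lambda g_{i-1},\qquad X_i=\xi_{i+1}-(1+\lambda)\xi_i+\lambda\xi_{i-1},\\
\zeta_i^0=(v,g_i)^\top,\qquad\phi_i^0=((1-\lambda)v,w_i)^\top,\qquad k_i=k(\zeta_i^0,\phi_{i+1}^0).
\end{gather*}
Then
\begin{enumerate}
\item[(a)] $\|\phi_i^0\|<1$ for all $i$;
\item[(b)] $\sum_ig_iX_i=0$ and $\sum_i(g_{i+1}-g_i)(\xi_{i+1}-\xi_i)=0$;
\item[(c)] $\sum_ik_iX_i<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any two vectors lie in a plane, so $k$ is not constant in dimension $2$. For $v\in(0,H)$, let
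\[
\mathcal I_v=\{w:(1-\lambda)^2v^2+w^2<1\}.
\]
Call a finitely supported sequence $g$ \emph{feasible} if all its inputs $w_i$ lie in $\mathcal I_v$. In that case $\zeta_i^0=\sum_{l\ge0}\lambda^l\phi_{i-l}^0$ has norm below $H$, so $k_i$ is defined. For large $|i|$, it equals a number $k_\infty(v)$ that depends only on $v$.

We first show that $k_i\ne k_\infty(v)$ for some $v$, some feasible $g$ and some $i$. Suppose not. Let $(1-\lambda)z$ and $\phi$ be points of the open unit disc on a common line that misses the origin. After a rotation,
\[
z=(v,\bar g)^\top,\qquad\phi=((1-\lambda)v,\bar w)^\top,\qquad v\in(0,H),\qquad(1-\lambda)\bar g,\ \bar w\in\mathcal I_v .
\]
Build a feasible sequence from $0$ as follows. Apply the input $(1-\lambda)\bar g/(1-\lambda^n)$ for $n$ steps, with $n$ so large that this input lies in $\mathcal I_v$. The sequence then equals $\bar g$. Next apply the input $\bar w$. Then apply zero inputs until $\lambda g_i\in\mathcal I_v$, and return to $0$ with the input $-\lambda g_i$. The pair $(z,\phi)$ occurs as some $(\zeta_i^0,\phi_{i+1}^0)$, so $k(z,\phi)=k_\infty(v)$.

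If $z=H\phi\ne0$, we may use any line through $\phi$ that misses the origin, so $v$ can be any number in $(0,H\|\phi\|]$. Hence $k_\infty$ is constant on $(0,H)$. The pairs $(z,\phi)$ considered above are dense, so $k$ is constant by continuity. This is a contradiction.

Fix $v$ and a feasible $g$ along which $k_i$ is not constant; in particular $g\ne0$. Let $j-1$ be the last index with $k_{j-1}\ne k_\infty(v)$. Set $\xi_j=-\operatorname{sign}\{k_{j-1}-k_\infty(v)\}$ and $\xi_i=0$ for $i\ne j$. Then
\[
\sum_ik_iX_i=\xi_j\{k_{j-1}-(1+\lambda)k_j+\lambda k_{j+1}\}=-|k_{j-1}-k_\infty(v)|<0 .
\]
Shift the indices so that both sequences are supported in $\{2,\dots,\ell'-3\}$ for some $\ell'$. Append a mirror image by setting $g_{\ell'+i}=-g_i$ and $\xi_{\ell'+i}=\xi_i$ for $0\le i<\ell'$, and let $\ell=2\ell'$. Property (a) is preserved. The two halves cancel in each sum in (b). They contribute equally to the sum in (c), because $k$ is invariant under reflections.
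\end{proof}

\end{document}
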